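# UNCORRECTED SHAPLEY FEEDBACK LEARNS NEAR-OPTIMAL RECOMMENDATIONS UNDER ANY MATROID CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When data values steer a recommender, items that earn more credit are shown more often, and items shown more often earn more credit. This loop is usually treated as a defect to be removed by debiasing. We prove that, under diminishing returns, it is a learning algorithm with strong guarantees. Consider $n$ items, slates of size $k$, and adversarially changing monotone submodular utilities. A loop that adds raw Shapley credit to item scores and renormalizes earns half the utility of the best slate, up to regret $\tilde O(\sqrt{nT})$ in any $T$ consecutive rounds. A reweighted credit attains the optimal ratio $1-1/e$. The regret does not depend on $k$ or on initial popularity. It holds under every matroid constraint, and only prefixes of the displayed slate are evaluated. To our knowledge, earlier $(1-1/e)$ bounds with this feedback were $\tilde O(k\sqrt{nT})$ for unconstrained slates and no better than $T^{2/3}$ for matroids. We also classify the undamped loop. It settles for every submodular utility exactly when the distribution function $M$ of the semivalue has $M(s)/s^2$ nonincreasing. The Shapley value passes this test, while the Banzhaf and leave-one-out values fail it. Finally, steering in proportion to any exposure-neutral value can lose all but a $4\sqrt{k/n}$ fraction of the utility.

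## 1 INTRODUCTION

Data values (Ghorbani & Zou, 2019) serve two purposes in recommendation: they measure contributions, and they decide what is shown next. Anonymous (2027) shows that Shapley values computed from a log measure poorly, because credit scales with exposure, and proposes a doubly robust correction, SHADE. That paper also argues that uncorrected values steer poorly. Its evidence is the map $\pi\mapsto\mathrm{clipnorm}(\pi\odot r)$, where $r$ is relevance and clipnorm rescales and clips to an exposure budget. The fixed points of this map put nearly every item at an exposure limit. The analysis covers expected per-item values only. The Shapley game inside the loop is simulated, and drifting preferences are left open.

The game changes the picture. Take two items that satisfy the same users. As either is shown more, both earn less per impression, because they share the credit. An item that serves neglected users earns more per impression, so its score grows relative to theirs. The exposure factor in the credit makes this growth multiplicative, as in a multiplicative-weights algorithm. Concentration at the exposure limits is what such an algorithm does when the utility is linear.

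Three obstacles separate this intuition from a theorem. Rarely shown items receive very noisy credit. Constraints on a slate correlate its items, so the credit of an item need not reveal what it would add to a typical slate. A loop that reacts too strongly can also oscillate forever. We resolve all three.

**Contributions.**

1. **A slate sampler** (Section 4, Proposition 5.1). For any matroid and exposure profile, we construct a random ordered base whose prefix marginals can replace those of independent draws.
2. **A guarantee for the realized loop** (Theorem 5.2). We prove ratio $1-1/e$ with regret $\tilde O(\sqrt{nT})$, with high probability, against adaptive users and under convex exposure constraints. Shapley credit also protects minority interests (Corollary 5.3).
3. **A classification of valuations** (Theorem 5.4, Proposition 5.5). We find the exact stability condition and the exact fixed-point ratio of every semivalue. No exposure-neutral value gives a constant ratio.

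## 2 RELATED WORK

*Value-guided exposure.* The closest work is Anonymous (2027), whose naive map is the case $k=1$ of Equation 5 below. Zhu et al. (2023) interpret popularity dynamics in single-choice markets as mirror descent. Reinforcing actions by their payoffs goes back to Cross (1973). For one-shot selection by semivalues, Chi et al. (2025) give a ratio that vanishes as the curvature tends to one.

*Online submodular maximization.* With prefix feedback and unconstrained slates, Radlinski et al. (2008) and Streeter & Golovin (2008) obtain $(1-1/e)$-regret $\tilde O(k\sqrt{nT})$. Better rates are known for special utilities. Pasteris et al. (2024) obtain $\tilde O(\sqrt{knT})$ for sum-max functions from the slate value alone. Vial et al. (2022) obtain exact regret $\tilde O(\sqrt{nT})$ for independent stochastic clicks. For matroids, the $\sqrt T$ bounds we know at this ratio evaluate sets that were never displayed (Harvey et al., 2020). From the slate value alone, which is weaker feedback than ours, the rate is $T^{2/3}$ (Wan et al., 2023; Wan & Zhang, 2026).

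*Borrowed tools.* The exponential weights behind $1-1/e$ are due to Filmus & Ward (2014), with a continuous version by Zhang et al. (2022). The ratio $1/2$ parallels Vetta (2002), and Gairing (2009) improves it by redesigning credit in covering games. Random base exchanges appear in Buchbinder et al. (2014), Ganz Rozenman et al. (2026) and Wan & Zhang (2026). Our addition is to order the base by age, which makes the needed marginals observable on the displayed slate. Our concentration argument is related to implicit exploration (Neu, 2015). Theorem 5.4 uses the potential of Hart & Mas-Colell (1989) and is a submodular counterpart of the ascent theorems of Baum & Eagon (1967) and Yu (2010).

## 3 SETUP: SLATES, UTILITIES AND CREDIT

In round $t$ the platform shows a slate $L_t=(L_{t,1},\dots,L_{t,k})$ from a catalog $[n]$ and earns $f_t(L_t)$. The utility depends only on the set of items shown. We write $f(i\mid S)=f(S\cup\{i\})-f(S)$, and $L_{<j}$ for the set of the first $j-1$ items.

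An *exposure profile* is a probability vector $p$, under which item $i$ fills $kp_i$ slots on average. Profiles must lie in a set $\mathcal K$, which can encode floors, caps or provider quotas. A random set $O$ is a *benchmark* if some $q\in\mathcal K$ has $\mathbb P(i\in O)\le kq_i$ for all $i$. Without exposure restrictions, every feasible slate is a benchmark.

**Credit.** A semivalue is specified by a nonzero finite measure $\mu$ on $[0,1]$ (Dubey et al., 1981). Put $M(s)=\mu([0,s])$ and $|\mu|=M(1)$. The credit of item $i$ is

$$\varphi_i=\sum_{j:\,L_j=i}c_j\,f(L_j\mid L_{<j}),\qquad c_j=k\int\binom{k-1}{j-1}\tau^{j-1}(1-\tau)^{k-j}\,d\mu(\tau).\tag{1}$$

For a uniformly ordered slate, this is the usual one-permutation estimate of the semivalue. It involves no propensities, and items that were not shown receive zero. *Shapley credit* has $d\mu=d\tau$, so $c_j=1$. *Tilted credit* has $d\mu=e^{\tau-1}d\tau$, so $1/e\le c_j\le1$.

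The quality of a semivalue is measured by

$$\alpha(\mu)=\frac{|\mu|}{\sup_{0<s\le1}D(s)},\qquad D(s)=\frac{M(s)}s+\int\min\{\tau/s,1\}\,d\mu(\tau).\tag{2}$$

Shapley credit has $D(s)=2-s/2$ and $\alpha=1/2$. Tilted credit has $D\equiv1$ and $\alpha=1-1/e$.

## 4 METHOD: THE UNCORRECTED LOOP

**Scores.** Fix $\gamma\in(0,1)$. Let $u$ maximize $\sum_i\log u_i$ over $\mathcal K$. The platform keeps a score vector in

$$\mathcal W=\{w:\ \gamma\,u\odot w\in(1-\gamma)\mathcal K+\gamma u\}.$$

It starts anywhere in $\mathcal W$. In round $t$ it draws a slate with profile $p_t$, computes the credit $\varphi_t$, and updates:

$$p_t=(1-\gamma)\gamma\,u\odot w_t+\gamma u,\qquad w_{t+1}=\arg\max_{w\in\mathcal W}\sum_i\big[(w_{t,i}+\varphi_{t,i})\log w_i-w_i\big].\tag{3}$$

By convexity, $p_t\in\mathcal K$. If $\mathcal K$ imposes only a common floor and cap, then $u$ is uniform and the update is $w_{t+1}=\mathrm{clipnorm}(w_t+\varphi_t)$. Exposure is then proportional to the score plus a constant. Renormalization makes old credit fade.

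**Drawing a slate.** Unconstrained slates are $k$ independent draws from $p$. If slates must be bases of a matroid, write $kp$ as the mean of a distribution $\mathcal B$ over bases. We use the theorem of Brualdi (1969): for any bases $A,B$ there is a bijection $\sigma:B\to A$ such that $A-\sigma(i)+i$ is a base for every $i\in B$. Given $\zeta\in(0,1)$, the *exchange walk* is as follows.

1. Fill $k$ slots with a base $A\sim\mathcal B$. Independently draw $H\ge0$ with $\mathbb P(H=h)=\lambda(1-\lambda)^h$, where $\lambda=\zeta/k^2$.
2. Repeat $H$ times: draw $B\sim\mathcal B$, fix such a bijection $\sigma$, pick $i\in B$ uniformly, and write $i$ into the slot holding $\sigma(i)$.
3. List the slots by the time they were last written, oldest first, breaking ties by index.

The output is always a base. Each step overwrites a uniform slot with an item of law $p$, so the profile is exactly $p$. The walk never evaluates the utility. The loop uses $\zeta=\gamma/k$.

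## 5 THEORY

Proofs are given in Appendix B.

**Assumption 1.** (i) Each $f_t:2^{[n]}\to[0,1]$ is monotone and submodular, with $f_t(\emptyset)=0$. It may depend on the whole history, but not on the draw in round $t$. (ii) $\mathcal K$ is compact and convex and contains a strictly positive vector. (iii) Either slates are unconstrained, or they are the bases of a rank-$k$ matroid whose base polytope contains $k\mathcal K$.

**The exchange walk can replace independent draws.** Call a random slate $L$ *$\zeta$-balanced for $p$* if there is a random triple $(A,I,J)$ with the following properties.

- $A$ is a $k$-tuple with the same law as $L$, up to order.
- Given $A$, the item $I$ has law $p$ and the slot $J$ is uniform. The two may be dependent.
- For each $j\in[k]$, the law of $(L_{<j},L_j)$ is at least $1-\zeta$ times the law of $(S_{j-1},I)$. Here $S_{j-1}$ is the content of $j-1$ slots of $A$ chosen uniformly among those other than $J$.

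**Proposition 5.1 (Balanced slates).** *Independent draws are $0$-balanced. For every matroid, the exchange walk is $\zeta$-balanced and takes fewer than $k^2/\zeta$ steps on average.*

Whichever item appears in position $j$, its predecessors therefore look like part of a typical slate. By submodularity, its marginal is at least what it would add to a comparable sample of that slate.

**The loop learns.** Let $R=\frac n\gamma\log\frac{2en^2}{\gamma\delta}$.

**Theorem 5.2 (Regret of the uncorrected loop).** *Under Assumption 1, suppose that all $c_j\le1$. Fix any $T$ consecutive rounds. With probability at least $1-\delta$, simultaneously for all benchmarks $O$,*

$$\sum_tf_t(L_t)\ \ge\ \alpha(\mu)\sum_t\mathbb E_O f_t(O)-5\gamma T-\frac{R+\sqrt{2T\log(2/\delta)}}{|\mu|}.\tag{4}$$

*In particular, take $\gamma=\sqrt{n\log(nT/\delta)/T}<1$. Then Shapley credit attains ratio $1/2$ and tilted credit attains ratio $1-1/e$, both with regret $O\big(\sqrt{nT\log(nT/\delta)}\big)$.*

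The scores at the start of the window are arbitrary, so no popularity history can lock the platform into a poor allocation. For independent draws, the theorem also holds with the exact semivalues of the slate in place of Equation 1.

No constant ratio above $1-1/e$ is attainable for all $k$ in polynomially many rounds, even for a fixed utility (Nemhauser & Wolsey, 1978). At $k=1$, Lemma B.3 gives ratio one with the same regret, which matches the $\Omega(\sqrt{nT})$ bandit lower bound of Auer et al. (2002) up to the logarithm. Our bound for a whole constrained slate is thus the bound for a single slot.

**Minority interests are served.** Write $\mathbb E_t$ for expectation given the history and $f_t$.

**Corollary 5.3 (Tail protection).** *Use Shapley credit with unconstrained slates and no exposure restrictions. Suppose that $f_t(S)=1$ if $S$ meets a set $Y_t$ of relevant items, and $0$ otherwise. Let $\rho_t$ be the position of the first relevant item, or $k$ if there is none. With probability at least $1-\delta$, every item $i$ satisfies*

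$$\sum_{t:\,i\in Y_t}\mathbb E_t\rho_t\le\frac{T+R}{(1-\gamma)^2}.$$

As $T$ grows, with $\gamma$ chosen as above, any fraction $\beta$ of users who share a relevant item have an average $\mathbb E_t\rho_t$ of at most $(1+o(1))/\beta$.

**Which values are stable without damping?** The loop of Anonymous (2027) keeps no scores and reallocates all exposure according to expected credit. With the game included, a fixed utility $f$ and independent draws, it becomes

$$p^+=\arg\max_{q\in\mathcal K}\sum_i\mathbb E_p[\varphi_i]\log q_i.\tag{5}$$

For a floor and cap, this is $p^+=\mathrm{clipnorm}(\mathbb E_p\varphi)$. Call an instance *regular* if it satisfies Assumption 1 and both $p$ and $\mathbb E_p\varphi$ are strictly positive for all $p\in\mathcal K$. Let $\mathrm{OPT}$ be the largest expected utility of a benchmark.

**Theorem 5.4 (Classification of semivalues).**

*(a) Suppose that $M(s)/s^2$ is nonincreasing on $(0,1]$. On every regular instance, every orbit of Equation 5 has $\|p_{t+1}-p_t\|\to0$, and all of its limit points are fixed points.*

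*(b) Otherwise, some regular instance has an orbit of period two.*

*(c) For every $\mu$, each fixed point of a regular instance has expected utility at least $\alpha(\mu)\,\mathrm{OPT}$. This constant cannot be improved, and $\alpha(\mu)\le1-1/e$.*

Table 1: Consequences of Theorem 5.4.

| value | $\mu$ | always settles | fixed-point ratio |
|---|---|---|---|
| leave-one-out | point mass at $1$ | no | $1/2$ |
| Banzhaf | point mass at $1/2$ | no | $1/3$ |
| Beta$(a,1)$, $a\ge1$ | $a(1-\tau)^{a-1}d\tau$ | yes | $1/(a+1)$ |
| Shapley | $d\tau$ | yes | $1/2$ |
| tilted | $e^{\tau-1}d\tau$ | yes | $1-1/e$ |

**The dependence on exposure is necessary.** Call a valuation *exposure-neutral* if its mean for a user with utility $f$ is a vector $v(f)\ge0$ that does not depend on the exposure profile. Exact debiasing produces this property. Proportional reallocation then moves in one step to $\mathrm{clipnorm}(\mathbb E\,v(f))$, with the mean taken over users.

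**Proposition 5.5 (Price of neutrality).** *Let $k\le n/3$, and let $\mathcal K$ impose at most a common floor. Take any exposure-neutral valuation that is nonzero for some user who likes a single item. There is a population of such users on which its allocation earns at most $4\sqrt{k/n}$ times the utility of the best slate.*

## 6 CONCLUSION

Measuring and steering call for different values. A measure of merit should not depend on exposure, but a value that steers proportionally must depend on it. Under diminishing returns, raw credit with renormalization and a small exposure floor attains the best possible ratio under any matroid constraint. A platform can use debiased values to report contributions and uncorrected credit to decide what to show.

## REFERENCES

Anonymous. Improving Shapley data valuation for recommendation systems by debiasing popularity. Under review at ICLR, 2027.

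P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

L. Baum, J. Eagon. An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology. *Bull. AMS*, 1967.

R. Brualdi. Comments on bases in dependence structures. *Bull. Austral. Math. Soc.*, 1969.

N. Buchbinder, M. Feldman, J. Naor, R. Schwartz. Submodular maximization with cardinality constraints. *SODA*, 2014.

H. Chi et al. Unifying and optimizing data values for selection via sequential decision-making. arXiv:2502.04554, 2025.

J. Cross. A stochastic learning model of economic behavior. *Quart. J. Econ.*, 1973.

P. Dubey, A. Neyman, R. Weber. Value theory without efficiency. *Math. Oper. Res.*, 1981.

Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.

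A. Ganz Rozenman, A. Kulik, R. Schwartz, M. Singh. A Poisson process for submodular maximization. 2026. Cited from memory.

A. Ghorbani, J. Zou. Data Shapley: Equitable valuation of data for machine learning. *ICML*, 2019.

S. Hart, A. Mas-Colell. Potential, value, and consistency. *Econometrica*, 1989.

N. Harvey, C. Liaw, T. Soma. Improved algorithms for online submodular maximization via first-order regret bounds. *NeurIPS*, 2020.

G. Nemhauser, L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*, 1978.

G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

S. Pasteris, A. Rumi, F. Vitale, N. Cesa-Bianchi. Sum-max submodular bandits. *AISTATS*, 2024.

F. Radlinski, R. Kleinberg, T. Joachims. Learning diverse rankings with multi-armed bandits. *ICML*, 2008.

M. Streeter, D. Golovin. An online algorithm for maximizing submodular functions. *NeurIPS*, 2008.

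A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. *FOCS*, 2002.

D. Vial, S. Sanghavi, S. Shakkottai, R. Srikant. Minimax regret for cascading bandits. *NeurIPS*, 2022.

Z. Wan, J. Zhang, W. Chen, X. Sun, Z. Zhang. Bandit multi-linear DR-submodular maximization and its applications on adversarial submodular bandits. *ICML*, 2023.

Z. Wan, Z. Zhang. Preprint on bandit submodular maximization under matroid constraints, 2026. Cited from memory.

Y. Yu. Monotonic convergence of a general algorithm for computing optimal designs. *Ann. Statist.*, 2010.

Q. Zhang, Z. Deng, Z. Chen, H. Hu, Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. *ICML*, 2022.

H. Zhu, Y. K. Cheung, L. Xie. Stability and efficiency of personalised cultural markets. *WWW*, 2023.

## APPENDIX

## A LIMITATIONS AND FUTURE WORK

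The results require monotone submodular utilities. These include coverage, top-$K$ relevance and Gaussian information gain, but not every KNN utility or retrained model. Items that were not shown are absent from our game, whereas Anonymous (2027) keeps them as zero-valued neighbors. Under a matroid constraint, credit follows the order produced by the exchange walk, which need not be uniform. We prove no matching lower bound on approximate regret for $k>1$. Theorem 5.4 gives no rate and does not assert a unique limit point. We report no experiments.

## B PROOFS

Throughout, $\Phi=\sum_i\varphi_i$ is the total credit and $g_i=\mathbb E[\varphi_i]/p_i$ is the credit per unit of exposure. For a nonnegative vector, $|x|=\sum_ix_i$.

### B.1 Proof of Proposition 5.1

For independent draws, take $A$, $I$ and $J$ independent.

For the walk, imagine it running forever, independently of $H$. Let $A_h$ be the contents of the slots after $h$ steps, and let step $h$ write item $I_h$ into slot $J_h$. Given the first $h-1$ steps, $I_h$ has law $p$, and $J_h$ is uniform because $\sigma$ is a bijection. Hence $J_{h+1},J_{h+2},\dots$ are independent uniform slots, independent of the first $h$ steps. Take $(A,I,J)=(A_H,I_{H+1},J_{H+1})$. The first two properties of balance follow.

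Fix $j$. For $h\ge0$ and $a\ge1$, let $\mathcal E(h,a)$ be the event that steps $h+2,\dots,h+a$ leave untouched the slot $J_{h+1}$ and exactly $j-1$ other slots. On $\mathcal E(h,a)\cap\{H=h+a\}$, we have $L_j=I_{h+1}$, and $L_{<j}$ is the content of those $j-1$ slots in $A_h$. These intersections are disjoint for distinct $(h,a)$, since $h+1$ is the time at which $L_j$ was written.

Condition on the first $h+1$ steps. By symmetry, $\mathcal E(h,a)$ has a probability $b(a)$ that does not depend on them. Given this event, the $j-1$ untouched slots are uniform among those other than $J_{h+1}$.

Now read the overwritten slots backwards. Then $b(a)$ is the probability that the $(k-j+1)$-th distinct value in a uniform sequence on $[k]$ appears at draw $a$. So $b$ is a probability distribution with mean at most $\sum_{\ell\le k}k/\ell\le k^2$.

Finally, $\mathbb P(H=h+a)=(1-\lambda)^a\,\mathbb P(H=h)$. Summing over $h$ and $a$ gives

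$$\mathrm{law}(L_{<j},L_j)\ge\sum_ab(a)(1-\lambda)^a\;\mathrm{law}(S_{j-1},I)\ge(1-\lambda k^2)\,\mathrm{law}(S_{j-1},I).$$

Here $\lambda k^2=\zeta$ and $\mathbb EH<1/\lambda$. ∎

### B.2 What the credit of one slate measures

**Lemma B.1.** *If $G$ is smooth, nondecreasing and concave on $[0,1]$ with $G(0)=0$, then $\int(G+G')\,d\mu\le|\mu|\,G(1)/\alpha(\mu)$.*

*Proof.* Let $\nu$ have density $-sG''(s)$ on $(0,1)$ and an atom $G'(1)$ at $1$. Then $G'(\tau)=\int s^{-1}\mathbb 1[\tau\le s]\,d\nu(s)$. Integrating gives $G(\tau)=\int\min\{\tau/s,1\}\,d\nu(s)$, so $\nu$ has mass $G(1)$. Therefore $\int(G+G')\,d\mu=\int D\,d\nu\le G(1)\sup D$. ∎

Taking $G(\tau)=1-e^{-\tau}$ shows that $\alpha(\mu)\le1-1/e$.

For a balanced slate, let $A[\tau]$ keep each slot of $A$ independently with probability $\tau$, and put $G(\tau)=\mathbb Ef(A[\tau])$. This polynomial is nondecreasing and concave, since its first two derivatives are nonnegative combinations of first and second differences of $f$. Also $G(0)=0$ and $G(1)=\mathbb Ef(L)$.

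**Lemma B.2.** *Let $L$ be $\zeta$-balanced for a strictly positive $p$, and let $O$ be a benchmark with profile $q$. Then*

$$\langle q,g\rangle\ge(1-\zeta)\Big(|\mu|\,\mathbb Ef(O)-\int G\,d\mu\Big),\qquad\mathbb E\Phi\le\int G'\,d\mu+2k\zeta|\mu|.$$

*Proof.* Let $A_{-J}$ omit slot $J$. Balance and the binomial form of $c_j$ give

$$\mathbb E\varphi_i\ge(1-\zeta)p_i\sum_jc_j\,\mathbb E\big[f(i\mid S_{j-1})\,\big|\,I=i\big]=(1-\zeta)p_i\,k\int\mathbb E\big[f(i\mid A_{-J}[\tau])\,\big|\,I=i\big]d\mu.$$

Couple $A_{-J}[\tau]\subseteq A[\tau]$. Submodularity and the independence of $I$ and $A$ then give

$$g_i\ge(1-\zeta)\,k\int\mathbb Ef(i\mid A[\tau])\,d\mu.$$

For every set $S$, we have $\sum_ikq_if(i\mid S)\ge\mathbb E\sum_{i\in O}f(i\mid S)\ge\mathbb Ef(O)-f(S)$. This proves the first inequality.

Let $G_j$ be the mean utility of $j$ uniformly chosen slots of $A$. Since $J$ is uniform given $A$, the set $S_j$ is such a choice when $j<k$. Balance at position $j+1$ gives $|\mathbb Ef(L_{<j+1})-G_j|\le\zeta$. For $j=k$ the two are equal. Since $\sum_jc_j=k|\mu|$,

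$$\mathbb E\Phi\le\sum_jc_j(G_j-G_{j-1})+2k\zeta|\mu|.$$

Differentiating $G(\tau)=\sum_j\binom kj\tau^j(1-\tau)^{k-j}G_j$ shows that the last sum is $\int G'\,d\mu$. ∎

### B.3 Proof of Theorem 5.2

**Lemma B.3.** *Under the hypotheses of Theorem 5.2, with probability at least $1-\delta/2$, every $q\in\mathcal K$ satisfies*

$$(1-\gamma)^2\sum_t\langle q,g_t\rangle\le\sum_t\Phi_t+R.$$

*Proof.* Number the rounds $1,\dots,T$. Optimality of $u$ gives $\sum_iq_i/u_i\le n$ for all $q\in\mathcal K$. Hence every $w\in\mathcal W$ has $w_i\ge1$ and $|w|\le n/\gamma$.

*Growth of one score.* We have $0\le\varphi_{t,i}\le\Phi_t\le1$ and $p_{t,i}\ge(1-\gamma)\gamma u_i(w_{t,i}+1)$. Therefore

$$\mathbb E_t\,\frac{w_{t,i}}{w_{t,i}+\varphi_{t,i}}\le1-\frac{p_{t,i}\,g_{t,i}}{w_{t,i}+1}\le\exp\big(-(1-\gamma)\gamma u_i\,g_{t,i}\big).$$

This is where the exposure factor in the credit is used: it cancels the score in the denominator. It follows that

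$$\prod_t\frac{w_{t,i}}{w_{t,i}+\varphi_{t,i}}\exp\big((1-\gamma)\gamma u_i\,g_{t,i}\big)$$

has mean at most one. Apply Markov's inequality and a union bound, and use $w_{T+1,i}/w_{1,i}\le n/\gamma$. With probability at least $1-\delta/2$, for all $i$,

$$(1-\gamma)\gamma u_i\sum_tg_{t,i}\le\sum_t\log\frac{w_{t,i}+\varphi_{t,i}}{w_{t+1,i}}+\log\frac{2n^2}{\gamma\delta}.\tag{6}$$

*Renormalization.* Define $w^*\in\mathcal W$ by $\gamma u\odot w^*=(1-\gamma)q+\gamma u$, and put $z=w_t+\varphi_t$. The optimality condition in Equation 3 is $\sum_i(z_i/w_{t+1,i}-1)(w_i^*-w_{t+1,i})\le0$. With $\log x\le x-1$, it yields

$$\sum_iw_i^*\log\frac{z_i}{w_{t+1,i}}\le|z|-|w_{t+1}|=\Phi_t+|w_t|-|w_{t+1}|.$$

Multiply Equation 6 by $w_i^*$ and sum over $i$. The left side is at least $(1-\gamma)^2\sum_t\langle q,g_t\rangle$. The right side is at most $\sum_t\Phi_t+|w_1|+|w^*|\log\frac{2n^2}{\gamma\delta}\le\sum_t\Phi_t+R$. ∎

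*Proof of the theorem.* Write $\alpha=\alpha(\mu)$, and let $G^{(t)}$ be the polynomial $G$ of round $t$. Since $\zeta\le\gamma/k$, we have $(1-\gamma)^2(1-\zeta)\ge1-3\gamma$. On the event of Lemma B.3, the first part of Lemma B.2 gives, for every benchmark,

$$|\mu|\sum_t\mathbb E_Of_t(O)\le\sum_t\int G^{(t)}d\mu+\sum_t\Phi_t+R+3\gamma|\mu|T.$$

The second part of Lemma B.2 and Lemma B.1 give

$$\int G^{(t)}d\mu+\mathbb E_t\Phi_t\le\frac{|\mu|}\alpha\,\mathbb E_tf_t(L_t)+2\gamma|\mu|.$$

Combine these, multiply by $\alpha/|\mu|$, and use $\alpha\le1$:

$$\alpha\sum_t\mathbb E_Of_t(O)\le\sum_tf_t(L_t)+\sum_t(Z_t-\mathbb E_tZ_t)+\frac R{|\mu|}+5\gamma T,\qquad Z_t=\frac{\alpha\Phi_t}{|\mu|}-f_t(L_t).$$

The condition $c_j\le1$ implies $|\mu|\le1$, so $Z_t$ lies in an interval of length at most $2/|\mu|$. By the Azuma–Hoeffding inequality, the martingale sum is at most $\sqrt{2T\log(2/\delta)}/|\mu|$ with probability at least $1-\delta/2$. This proves Equation 4.

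The argument uses only the means of the credits and the bounds $\varphi\ge0$ and $\Phi\le1$. For independent draws, averaging Equation 1 over all orders preserves these, so exact semivalues are covered. ∎

### B.4 Proof of Corollary 5.3

With independent draws and $c_j=1$,

$$g_{t,i}=\sum_{j\le k}\mathbb E_tf_t(i\mid L_{<j})=\mathbb 1[i\in Y_t]\sum_{j\le k}\mathbb P_t(\rho_t\ge j)=\mathbb 1[i\in Y_t]\,\mathbb E_t\rho_t.$$

Apply Lemma B.3 with $q$ concentrated on $i$, and use $\Phi_t\le1$. ∎

### B.5 Proof of Theorem 5.4

**(a)** For $x\ge0$ with $|x|\le1$, fill each slot independently with item $i$ with probability $x_i$, leaving it empty otherwise. The expected utility $F(x)$ is a polynomial. Its derivative $\partial_iF\ge0$ is $k$ times the expected marginal of $i$ given $k-1$ slots. Monotonicity and submodularity give $\partial_i\partial_lF\le0$ for all $i,l$. Define the polynomial

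$$P(x)=\int\frac{F(\tau x)}\tau\,d\mu(\tau),\qquad g(x)=\nabla P(x)=\int\nabla F(\tau x)\,d\mu(\tau),$$

extending the first integrand continuously to $\tau=0$. By Equation 1, $\mathbb E_p\varphi_i=p_ig_i(p)$.

*A scaling bound.* The function $\tau\mapsto\partial_iF(\tau x)$ is continuous, nonnegative and nonincreasing. Each nonempty superlevel set is therefore an interval $[0,s]$. Replacing $x$ by $\eta x$, with $0<\eta<1$, turns this interval into $[0,\min\{1,s/\eta\}]$. By hypothesis, its measure grows by a factor of at most $\eta^{-2}$. Integrating over levels gives $\eta^2g_i(\eta x)\le g_i(x)$. Differentiating at $\eta=1$,

$$2g_i(x)+\sum_lx_l\,\partial_i\partial_lP(x)\ge0.\tag{7}$$

*Convexity in inverse exposure.* Put $y_i=1/x_i$ and $\Psi(y)=P(x)$ on the convex set $\{y>0:\sum_i1/y_i\le1\}$. The Hessian of $\Psi$ is $\mathrm{diag}(x)\,Q\,\mathrm{diag}(x)$, where

$$Q_{il}=x_ix_l\,\partial_i\partial_lP+2x_ig_i\,\mathbb 1[i=l].$$

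The matrix $Q$ is symmetric with nonpositive off-diagonal entries. Its row sums are nonnegative by Equation 7. It is therefore diagonally dominant and positive semidefinite, so $\Psi$ is convex. The tangent inequality at $1/p$ reads

$$P(p^+)-P(p)\ge\sum_ip_ig_i(p)\Big(1-\frac{p_i}{p_i^+}\Big)\ge0.$$

The last inequality is the optimality condition of Equation 5, tested against $p$.

*Strict ascent.* Suppose that $P(p^+)=P(p)$ and $p^+\ne p$. Then $\Psi$ equals its tangent plane along the segment $y(s)=(1-s)/p+s/p^+$. For $0<s<1$, strict convexity of the reciprocal places $y(s)$ in the interior of the domain. The gradient of $\Psi$ there must equal that of the plane:

$$g_i\big(1/y(s)\big)=p_i^2\,g_i(p)\,y_i(s)^2.$$

Both sides are rational in $s$, so the identity persists as $s\to\infty$. The left side stays bounded, because $g_i$ is a polynomial and each $1/y_l(s)$ stays bounded. The right side is unbounded for any $i$ with $p_i^+\ne p_i$. This is a contradiction.

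*Limit points.* On a regular instance the maximizer in Equation 5 is unique, so the update is continuous on the compact set $\mathcal K$. The sequence $P(p_t)$ increases to a limit. Every limit point $\bar p$ thus has $P(\bar p^+)=P(\bar p)$ and is fixed. Compactness and continuity then give $\|p_{t+1}-p_t\|\to0$.

**(b)** Choose $0<s_1<s_2$ with $M(s_1)/s_1^2<M(s_2)/s_2^2$. Set $M(s)=|\mu|$ for $s>1$. By right continuity, we may increase both points slightly so that neither is an atom. Put $z_0=s_2/(s_1+s_2)>1/2$ and $\theta=s_1s_2/(s_1+s_2)$.

Take two groups $X_1,X_2$ of $N$ items each, let $m=\lceil\theta k\rceil$, and define

$$f(S)=\frac{\min\{|S\cap X_1|,m\}+\min\{|S\cap X_2|,m\}}{2m}.$$

Consider profiles that are uniform within each group. For an item in a group of mass $z\in(0,1)$, write $g_i=\frac k{2m}h(z)$. The function $h$ is continuous and positive. Let $N\to\infty$, so that repeated draws disappear, and then let $k\to\infty$. By the law of large numbers, $h(z)\to M(\theta/z)$ whenever $\theta/z$ is not an atom. Hence, for suitable $N$ and $k$,

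$$\frac{z_0\,h(z_0)}{(1-z_0)\,h(1-z_0)}<\frac{1-z_0}{z_0},$$

because the left side tends to $s_2M(s_1)/(s_1M(s_2))<s_1/s_2$.

Let $\mathcal K$ impose the floor $\epsilon/N$, with any $0<\epsilon<1-z_0$. The update acts on the mass of $X_1$ by a continuous map $U$ of $[\epsilon,1-\epsilon]$ with $U(1-z)=1-U(z)$. We have $U(z_0)<1-z_0$ and $U(1-\epsilon)\ge\epsilon$. So some $z>z_0$ has $U(z)=1-z$, and $\{z,1-z\}$ is an orbit of period two.

**(c)** A profile $p$ is fixed exactly when $\langle q-p,g(p)\rangle\le0$ for all $q\in\mathcal K$. In that case $\langle q,g\rangle\le\mathbb E\Phi$. Lemma B.2 with $\zeta=0$ and Lemma B.1 give $F(p)\ge\alpha(\mu)\,\mathrm{OPT}$. The bound $\alpha(\mu)\le1-1/e$ was shown after Lemma B.1.

For tightness, fix $1<V<1/\alpha(\mu)$ and choose $s$ with $D(s)>V|\mu|$. By right continuity, we may assume that $s=1$ or that $s$ is not an atom. Take disjoint sets $X$ of $N$ items and $O$ of $k$ items, and let $m=\lceil sk\rceil$. Define

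$$a(S)=\frac{\min\{|S\cap X|,m\}}m,\qquad f(S)=V-\big(V-a(S)\big)\Big(1-\frac{|S\cap O|}k\Big).$$

The two factors are nonnegative, nonincreasing and supermodular, so $f$ is monotone and submodular. Dividing by $V$ would put it in $[0,1]$ without changing any ratio.

Let $\mathcal K$ impose a floor $\epsilon$. Let $p$ hold $O$ at the floor and spread the remaining mass evenly over $X$. Send $\epsilon\to0$, then $N\to\infty$, then $k\to\infty$. We obtain

$$g_i\to\frac{M(s)}s\quad(i\in X),\qquad g_i\to V|\mu|-\int\min\{\tau/s,1\}\,d\mu\quad(i\in O).$$

The second limit is strictly smaller, by the choice of $s$. So $p$ is eventually a fixed point of a regular instance. Its utility is at most $1+o(1)$, while $\mathrm{OPT}\ge V-o(1)$. Let $V\uparrow1/\alpha(\mu)$. ∎

### B.6 Proof of Proposition 5.5

A user of type $i$ has utility $\mathbb 1[i\in S]$. Let $v^{(i)}$ be the mean value vector for this user, and put $a=\frac1n\sum_iv^{(i)}$, so that $|a|>0$. Fewer than $n/3$ items have $|v^{(i)}|>3|a|$, and fewer than $n/3$ have $a_i>3|a|/n$. Choose a set $O$ of $k$ items with neither property.

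Let $\theta=\sqrt{k/n}$, and give type $i$ probability proportional to $1/n+\theta\,\mathbb 1[i\in O]/k$. The mean value is proportional to $a+\theta b$, where $b=\frac1k\sum_{i\in O}v^{(i)}$ and $|b|\le3|a|$. The floor is at most $1/n$, so the allocation satisfies $p_i\le1/n+(a_i+\theta b_i)/|a|$. Hence $\sum_{i\in O}p_i\le4\theta^2+3\theta$.

Type $i$ is served with probability at most $kp_i$. Up to the common normalizing factor, the utility is therefore at most

$$\theta^2+\theta(4\theta^2+3\theta)=4\theta(\theta+\theta^2).$$

On the same scale, the slate $O$ earns $\theta+\theta^2$. ∎
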